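# A direct proof of Verheij's theorem on the existence and multiplicity of extensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Verheij (2002) characterized the theories of the logic DEFLOG that have an extension of the stable type, using his notion of dialectical justification. His proof glues dialectically justifying arguments together by means of union and separation properties for arbitrary collections. This paper gives a simpler proof that needs neither property. The extension is written down explicitly, and it is shown to be conflict-free by adding one sentence at a time. The proof covers all DEFLOG theories, finite or infinite, and also yields Verheij's characterization of the number of extensions.

## 1 INTRODUCTION

A set of defeasible assumptions may admit one coherent evaluation, several, or none. This is familiar from Reiter's (1980) default logic, Gelfond and Lifschitz's (1988) stable models, and the stable extensions of Dung (1995) and Bondarenko *et al.* (1997).

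For the logic DEFLOG, Verheij (2002) determined when such an evaluation, called an extension, exists. There must be a context in which each sentence of the theory is dialectically justifiable or dialectically defeasible, and none is both. His proof rests on three properties of dialectically justifying arguments: localization, union, and separation at the base. The last two are applied to arbitrary collections of arguments. They are proven there for pairs, and the general cases are only indicated.

The present paper proves the theorem straight from the definitions. The idea is that dialectical justification is an asymmetric test: an argument has to stand up to every opponent within the theory, while an opponent only has to be conflict-free. If the set under construction is placed in the role of the *opponent*, it never has to be shown dialectically justifying, and the gluing disappears.

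The definitions and both theorems are Verheij's, and the easy half of the main proof follows his reasoning. The contribution is the proof of the other half. Its one-sentence-at-a-time form is reminiscent of Dung's (1995) Fundamental Lemma, which is not used. I know of no proof other than Verheij's. DEFLOG is also treated at length by Verheij (2000, 2003); I have not been able to check the proofs in those versions, and the comparison below is with the 2002 text.

Section 2 recalls the setting informally. Section 3 contains the definitions and the proofs. Section 4 compares the two proofs and examines what the new one depends on.

## 2 DIALECTICAL ARGUMENTATION

In dialectical argumentation, an assumption stands unless there is a standing reason against it. Suppose that two experts are both assumed to be reliable, and that each declares the other incompetent. One can accept the first and reject the second, or conversely. Each position answers the objection raised against it, so the reliability of either expert can be both defended and refuted. The ambiguity vanishes when attention is restricted to positions that accept, say, the first expert. Such a prior commitment is called a context.

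## 3 DEFLOG AND ITS EXTENSIONS

### 3.1 THE INTERPRETATION OF THEORIES

Sentences are built from elementary ones with a unary connective × and a binary connective ⇝. One reads ×φ as 'φ is defeated' and φ ⇝ ψ as 'φ supports ψ'. A *theory* is a set of sentences. Throughout, Δ is an arbitrary theory.

(i) For a set of sentences T, let Supp(T) be the least superset of T that contains ψ whenever it contains φ and φ ⇝ ψ. Let Att(T) = {φ | ×φ ∈ Supp(T)}. The set T *supports* the members of Supp(T) and *attacks* those of Att(T).

(ii) T is *conflict-free*, or an *argument*, if Supp(T) and Att(T) are disjoint. A *Δ-argument* is a conflict-free subset of Δ.

(iii) A Δ-argument J that attacks every sentence of Δ \ J *specifies an extension* of Δ, namely the pair (Supp(J), Att(J)). The *extensions* of Δ are the pairs obtained in this way.

In (iii), J cannot support a sentence of Δ \ J, since it attacks that sentence. Hence J = Supp(J) ∩ Δ, and different sets J specify different extensions.

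Clearly Supp(T) and Att(T) grow with T. Two further facts are immediate.

> **(S)** If a conflict-free set T supports every member of a set U, then U is conflict-free.
>
> **(F)** If all finite subsets of a set are conflict-free, then so is the set.

The first holds because Supp(U) ⊆ Supp(T). The second holds because derivations of φ and of ×φ use only finitely many premises.

### 3.2 THEORIES WITH NO EXTENSION OR WITH SEVERAL

The theory {p, p ⇝ ×p} has no extension: it is not conflict-free, and its proper subsets attack nothing. The two experts of section 2 are represented by Δ₀ = {p, q, p ⇝ ×q, q ⇝ ×p}. This theory has two extensions, specified by Δ₀ \ {q} and Δ₀ \ {p}. Both theories are among Verheij's (2002) examples.

### 3.3 DIALECTICAL JUSTIFICATION

(iv) An argument A *attacks* an argument B if it attacks a member of B. The two are *compatible* if A ∪ B is conflict-free, and *incompatible* otherwise.

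(v) A Δ-argument A is *dialectically justifying* if every Δ-argument is compatible with A or attacked by A.

(vi) Let C be an argument. A sentence is *dialectically justifiable in the context C* if some dialectically justifying Δ-argument A ⊇ C supports it. It is *dialectically defeasible in the context C* if some such A attacks it.

The word 'dialectically' will mostly be omitted. One abbreviation is added to Verheij's terminology.

(vii) An argument C is *decisive* if each sentence of Δ is justifiable or defeasible in the context C, but not both.

For Δ₀, the empty context is not decisive, since p is both justifiable and defeasible in it. The justifying arguments that contain p are {p, p ⇝ ×q} and Δ₀ \ {q}. So {p} is decisive, although it is not itself justifying.

### 3.4 EXISTENCE AND MULTIPLICITY

The main theorem reads as follows.

**Theorem** (existence; Verheij 2002)
> A theory Δ has an extension if and only if some argument is decisive for Δ.

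*Proof:* *Only if.* Let J specify an extension. A Δ-argument included in J is compatible with J, and any other Δ-argument is attacked by J. So J is justifying. It is the only Δ-argument that includes J, since a larger subset of Δ attacks one of its own members. In the context J, 'justifiable' therefore means 'supported by J' and 'defeasible' means 'attacked by J'. Exactly one of these holds for each sentence of Δ, so J is decisive.

*If.* Let C be decisive, and put

> J_C = {φ ∈ Δ | φ is justifiable in the context C}.

By decisiveness, a sentence of Δ is defeasible in the context C exactly when it lies outside J_C. We check the two requirements of (iii).

*J_C attacks every φ in Δ \ J_C.* Some justifying A ⊇ C attacks φ. Since A supports its own members, A ⊆ J_C. So J_C attacks φ.

*J_C is conflict-free.* By (F), it suffices to treat its finite subsets, which we do by induction, starting from the conflict-free empty set. Let B ⊆ J_C be conflict-free and let φ ∈ J_C. Take a justifying A ⊇ C that supports φ. No member of B is defeasible in the context C, so A does not attack B. By (v), A ∪ B is conflict-free. By (S), so is B ∪ {φ}. QED

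The same construction counts the extensions.

**Theorem** (multiplicity; Verheij 2002)
> Let n be a cardinal number, possibly 0 or infinite. A theory Δ has exactly n extensions if and only if n is the largest size of a set of pairwise incompatible decisive Δ-arguments.

*Proof:* The sets that specify extensions are decisive, as shown above. Any two of them are incompatible, since one contains a sentence of Δ that the other omits and hence attacks. So the number of extensions is attained as the size of such a set.

For the upper bound, let C be a decisive Δ-argument. Each φ ∈ C is supported or attacked by some justifying A ⊇ C, and this A contains φ, so φ ∈ J_C. Thus C ⊆ J_C. Consequently, if J_C = J_{C′} for decisive Δ-arguments C and C′, then C ∪ C′ is conflict-free. Pairwise incompatible decisive Δ-arguments therefore give pairwise different extensions. QED

Verheij states the second theorem for arguments rather than Δ-arguments. For nonempty Δ this makes no difference, since a decisive argument is then included in a justifying one, and hence in Δ. For empty Δ every argument is vacuously decisive, so there the contexts have to be read as subsets of Δ.

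## 4 GLUING, ADMISSIBILITY AND ASSUMPTION-BASED FRAMEWORKS

The proofs are now complete. This section explains what has been saved and why the remaining ingredients are needed.

For the 'if'-part, Verheij (2002) chooses, for each sentence of Δ, a justifying argument that includes C and supports or attacks the sentence. He then applies two properties to this collection:

- *Separation at the base:* if the union of a collection of justifying arguments is not conflict-free, then some sentence of Δ is both justifiable and defeasible.
- *Union:* if that union is conflict-free, then it is justifying.

Separation is immediate for two arguments. The passage to collections needs proof, because pairwise compatibility of arguments does not in general give joint compatibility; consider {p}, {p ⇝ q} and {×q}. The natural way to carry out his reduction to pairs is to pass to a finite subcollection and merge its members one by one, showing each time that the result is again justifying. This calls on the union property, whose proof brings in an arbitrary third argument and a case distinction.

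The proof in section 3.4 keeps the observation behind separation for pairs, namely that an attack by a justifying argument on a justifiable sentence would be an ambiguity. But its induction carries only the hypothesis that B is conflict-free. No union is shown to be justifying, and only one justifying argument is in play at any time. Since no family of arguments is selected, the axiom of choice is not needed either, whatever the size of the language.

Two ingredients do the work: definition (v) and the finiteness property (F). The first cannot be weakened to Dung's (1995) *admissibility*, which requires A to attack only the Δ-arguments that attack A. Verheij's counterexample is the theory {p₁, p₁ ⇝ q, p₂, p₂ ⇝ (q ⇝ ×q)}. It is not conflict-free and its proper subsets attack nothing, so it has no extension. Yet all its proper subsets are admissible, so the empty context would count as decisive. The induction fails when B consists of three of the sentences and φ is the fourth.

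Nor can (F) be dropped. Let Δ = {p₀, p₁, …}, and add to the logic an infinitary rule that yields q and ×q from any infinite subset of Δ. Fact (S) still holds. The Δ-arguments are now the finite subsets of Δ. They attack nothing, and any two are compatible, so all are justifying. Hence the empty context is decisive, while there is no extension.

Finally, Verheij suggested carrying dialectical justification over to the assumption-based frameworks of Bondarenko *et al.* (1997). Such a framework has a deductive system with finite derivations, a background theory, a set of assumptions, and a contrary for each assumption. Take Δ to be the set of assumptions, and take arguments and contexts to be conflict-free subsets of Δ, in the following sense. A subset supports an assumption if, together with the background theory, it derives that assumption. It attacks the assumption if it so derives the contrary. It is conflict-free if it does not both support and attack any assumption.

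A set is *stable* in their sense if it contains all assumptions that it supports, attacks none of its members, and attacks all other assumptions. This is equivalent to being conflict-free and attacking all other assumptions, as in (iii). Sets support their own members, support and attack are monotone, and (S) and (F) hold. The base case of the induction follows from (S), since the context is conflict-free. So both proofs apply unchanged, and both theorems hold for the stable sets of these frameworks, including frameworks in which assumptions can be derived from other assumptions.

## 5 CONCLUSION

Verheij's characterizations of the existence and the number of extensions have been proven for arbitrary DEFLOG theories without the union and separation properties. In a decisive context, the justifiable sentences of the theory themselves specify an extension. They attack the remaining sentences because they include every justifying argument in that context. They are conflict-free because each of them can be added to any conflict-free set of the others.
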